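# Predicting Long Term Policy Value Without Surrogacy: How Short Can the Experiment Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that uses novel actions must be tested on-policy, and its outcome may take a long horizon $H$ to appear. Surrogate methods shorten the test by assuming that treatment after the observation window adds nothing to the expected return. We determine how short an experiment can be without that assumption, when a historical simulator is available and patients can be enrolled adaptively in mid-course. If the likelihood ratio between the new and old state trajectories is at most $C$, then a duration of $\Theta(\min\{H,\log(C/\varepsilon)\})$ steps is necessary and sufficient for error $\varepsilon$. The ratio itself is unknown, and no function class, mixing condition or bound on the number of states is used. Telling a policy that always fails from one that always succeeds takes exactly $\min\{H,\lfloor\log_2C\rfloor\}$ steps. We also determine the cost of speed: a sufficient duration $T\ll H$ requires $(H/T)^{\Theta(\log(C/\varepsilon))}$ patients.

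## 1 Introduction

Off-policy evaluation relies on having seen the target policy's actions in past data. A new drug or tutoring method has no such record, so it must be tried. The practical question is how long the trial has to last.

Nam et al. (2024) combine an $h$-step trial with full-length historical trajectories. Their estimators converge to the value of using the new policy for $h$ steps and the old policy afterwards. Their *soft surrogacy* assumption makes this equal to the value of the new policy. They also give an example, two policies that differ only at the last step, which suggests that without some such assumption one must wait for the whole horizon. They leave the choice of $h$ open.

Soft surrogacy fails whenever a treatment keeps adding benefit. Suppose each day is good or bad independently, and a patient recovers if most days are good. A day is good with probability $1/2$ under the old policy and $(1+H^{-1/2})/2$ under the new one. For large $H$ the recovery rate rises from $0.50$ to about $0.84$, but the soft surrogate estimand at $h=H/10$ is about $0.54$. Nevertheless, the Kullback–Leibler (KL) divergence between the two trajectory laws is at most $1$.

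We show that this divergence, rather than the horizon, sets the length of the trial. Our design simulates historical trajectories and enrolls patients all along them, each for one step of the new policy. It then simulates historical continuations of the observed results and repeats. After $T$ rounds the data capture chains of $T$ interacting treatment steps, however far apart in time they are.

Let $W$ be the likelihood ratio of a full state trajectory under the new policy relative to the old one. We prove three results.

1. A trial of duration $T$ achieves error $\Pr(W>e^{cT})+3e^{-cT}$ for an absolute constant $c$, for every pair of policies and every horizon (Theorem 1).
2. A simpler estimator has logarithmic-loss error arbitrarily close to $\mathrm{KL}/(T+1)$ or below. The constant in this bound is optimal (Theorem 2).
3. No design can improve the order of the duration or the order of the exponent in the number of patients. Adaptive enrollment is necessary (Theorem 3).

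## 2 Related Work

Surrogate methods link short-term measurements to long-term outcomes through an invariance assumption (Prentice, 1989; Athey et al., 2019; Battocchi et al., 2021; Nam et al., 2024). Tran et al. (2024) and van der Laan et al. (2025) replace surrogacy with time-homogeneous Markov dynamics and overlap, and need sufficiently accurate estimates of value functions and other nuisances. Dann et al. (2021) extrapolate rewards in low-rank models. Farias et al. (2022) use a first-order expansion in the treatment effect. We need no learnable model of the new policy, but we ask for more control over enrollment.

The closest technical work corrects an approximate model by querying the true dynamics. This idea appears in the parareal method (Lions et al., 2001), in operator splitting value iteration (Rakhsha et al., 2022), and in maximum entropy model correction (Rakhsha et al., 2024). The guarantees of the last two are governed by the one-step model error multiplied by the effective horizon, as are those of implicit-Euler value iteration (arXiv:2612.12052). That product is of order $\sqrt H$ in the example above, whereas our duration does not grow with $H$. Our bounds also depend only on the trajectory law of the target policy, so the dynamics can be arbitrary elsewhere.

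Speculative sampling likewise uses a draft process to save sequential rounds (Leviathan et al., 2023; Anari et al., 2025), but it evaluates the target's likelihoods. With likelihoods, our problem would reduce to importance sampling, whose cost is also governed by the tail of $W$ (Chatterjee and Diaconis, 2018). A trial supplies only samples.

Several of our tools have antecedents. Nested sampling at a cost independent of the number of states is due to Kearns et al. (2002). Tilting a model along its own value function is the idea of Rakhsha et al. (2024), and successive one-dimensional tilts go back to Friedman et al. (1984). Deviation budgets appear in robust dynamic programming (Mannor et al., 2012), and ours is a version of the Hellinger process (Jacod and Shiryaev, 2003). The lower bound combines pointer chasing (Nisan and Wigderson, 1993) with planted subsets of states (Foster et al., 2022).

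## 3 Problem Setting & Notation

The state space is countable. A *history* is a sequence of states $x_t=(s_0,\dots,s_t)$ with $t\le H$, and it is *complete* if $t=H$. The initial history $x_0$ is fixed; a random initial state can be modeled by one extra step.

The target policy $\pi_e$ extends a history $x$ according to a kernel $P(\cdot\mid x)$. The behavioral policy $\pi_b$ extends it according to $B(\cdot\mid x)$. The two policies may use disjoint actions, and both kernels may depend on the entire history. We write $Pf(x)$ and $Bf(x)$ for the expectation of $f$ at the next history.

Let $\mathbb P_e$ and $\mathbb P_b$ be the laws of the complete history. The return $G(x_H)\in[0,1]$ is a known function of the states, and the goal is to estimate $V=\mathbb E_e[G]$. Define

$$W=\frac{\mathbb P_e(x_H)}{\mathbb P_b(x_H)},\qquad \mathrm{KL}=\mathbb E_e[\ln W],$$

where $W=\infty$ is allowed. We write $\mathrm{kl}(u\|v)$ for the KL divergence between Bernoulli laws.

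An *experiment* runs in rounds of one time step. Before each round, the experimenter may enroll new patients at chosen histories and release current ones, using all earlier results. Every enrolled patient then takes one step of $\pi_e$. The *duration* $T$ is the number of rounds, and the *size* $n$ is a bound on the total number of patients. The size is not allowed to depend on the number of states. The design of Nam et al. is the special case in which all patients are enrolled at $x_0$ and $T=h$.

## 4 Assumptions

**Assumption 1 (Mid-course enrollment).** A patient can be enrolled at any incomplete history $x$. One step of $\pi_e$ then gives an independent draw from $P(\cdot\mid x)$, whichever actions produced $x$.

This is the usual generative model. It requires past actions to matter only through the recorded states. In a Markov decision process it is enough to find a patient at the requested stage and current state. Matching and enrollment are treated as instantaneous.

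**Assumption 2 (Historical simulator).** Draws from $B(\cdot\mid x)$ are available without waiting.

This idealizes abundant historical data. Our proofs never use that $B$ is the true kernel of $\pi_b$. Any fitted simulator can serve as $B$, with $W$ defined relative to it.

The bound $W\le C$ appears in some results. It extends the bounded density ratio of Nam et al. from the first $h$ states to the whole state trajectory, and it requires no overlap in actions. It describes treatments that cannot be recognized with certainty from one patient's record. Theorem 1 does not assume it.

## 5 Estimators

Both estimators use the same design. A *completion* of $x$ is a complete history obtained by running $B$ from $x$.

> **Algorithm 1: Adaptive one-step enrollment**
>
> **Input:** duration $T$ and batch size $m$. Set $\Omega_T=\{x_0\}$.
>
> **For** $j=T,\dots,1$, using one round each:
> 1. For each $x\in\Omega_j$, draw a batch $\mathcal D_b^j(x)$ of $m$ completions.
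> 2. Let $\Pi_j$ be the set of all prefixes of these completions.
> 3. Enroll $m$ patients for one step at each incomplete $x\in\Pi_j$. Call the resulting histories $\mathcal D_e^j(x)$.
> 4. Let $\Omega_{j-1}$ consist of $\Pi_j$ and all these resulting histories.
>
> Finally, draw $\mathcal D_b^0(x)$ for each $x\in\Omega_0$.

Put $\beta=2(H+1)m^2$. Then $|\Omega_{j-1}|\le\beta|\Omega_j|$, and the size is at most $\beta^T$.

The estimators process the data in the opposite order, from $j=0$ to $j=T$. They compute level-$j$ estimates on $\Omega_j$. The sets $\Omega_j$ and $\Pi_j$ grow as $j$ decreases, so every batch that is needed has been drawn.

### 5.1 Tilted estimator

This estimator repeatedly reweights historical trajectories along its current value function. Given $C$ and a tolerance $\eta$, let

$$M=2C/\eta,\qquad \psi_\lambda(v)=\ln(1-v+ve^\lambda).$$

Let $\mathcal L$ be the multiples of $\eta$ with absolute value at most $2\ln(1/\eta)$. Start with the weight $w_0\equiv1$ on complete histories.

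At level $j$, let $\hat v_j(x)$ be the $w_j$-weighted average of $G$ over $\mathcal D_b^j(x)$. Define

$$I_\lambda(x,x')=\psi_\lambda(\hat v_j(x'))-\psi_\lambda(\hat v_j(x)).$$

For $j<T$, let $\lambda_j(x)\in\mathcal L$ maximize the average of $I_\lambda(x,x')$ over $x'\in\mathcal D_e^{j+1}(x)$. Set

$$\tilde w_{j+1}=w_j\exp\Big(\sum_{t<H}I_{\lambda_j(x_t)}(x_t,x_{t+1})\Big),\tag{1}$$

and obtain $w_{j+1}$ by clipping $\tilde w_{j+1}$ to $[1/M,M]$. The estimate is

$$\hat V_{\rm tilt}=\eta+(1-2\eta)\bar v,\qquad \bar v=\frac1{T+1}\sum_{j=0}^T\hat v_j(x_0).$$

### 5.2 Optimistic estimator

To obtain geometric convergence, we maintain upper bounds $U_j(x,\ell)$. Each bounds the return that $\pi_e$ collects from $x$ along paths whose remaining divergence from $B$ is within a budget $\ell$. Each level searches for slack in the previous bound along historical completions. If slack is found, the bound can be lowered. If none is found, the bound was already tighter than its previous guarantee.

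Fix the constants

$$c=\tfrac1{360000},\quad \gamma=0.99,\quad \Delta=\tfrac1{128},\quad \mu=\Delta/H,\quad \zeta=\gamma^T\mu/4.$$

Let $\Lambda$ be the largest multiple of $\mu$ not exceeding $3cT$. Let $\Gamma$ be the multiples of $\mu$ in $[-\Delta,\Lambda]$. We take $U_j(x,\ell)=0$ for all $\ell<0$. For $\ell\ge0$, set $U_0(x,\ell)=G(x)$ if $x$ is complete and $U_0(x,\ell)=1$ otherwise.

At level $j\ge1$, write $U=U_{j-1}$. Let $\hat U(x,\ell)$ be $\zeta/2$ plus the average of $U(\cdot,\ell)$ over $\mathcal D_e^j(x)$. Let

$$\mathcal G_j=\{\gamma^{j-1}e^{300(\ell+\ell')}:\ \ell,\ell'\in\Gamma,\ \ \ell,\ell'\ge0\}.$$

A *scan* with parameters $b\in\Gamma$ and $g\in\mathcal G_j$ moves along a completion while carrying a budget $a\in\Gamma$. At the pair $(x,a)$ it acts as follows.

- It halts if $x$ is complete or $\hat U(x,b)\ge U(x,a)-g/2$.
- Otherwise it finds the largest $a^+\in\Gamma$ with $a^+\le a$ and $\hat U(x,a^+)\le U(x,a)+\zeta$. It records
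$$r=\big(U(x,a)-\hat U(x,a^+)\big)_+,\qquad p=\min\{1,r/g\},$$
and moves to the next history with budget $a^+$.

A scan that does not halt has $a\ge0$, so $-\mu$ qualifies and $a^+$ exists. The *score* of a scan is the product of its factors $1-p$. Let $\hat z(x,a)$ be $\zeta/2$ plus the average score of the scans started at $(x,a)$ along $\mathcal D_b^j(x)$. Its dependence on $b$ and $g$ is suppressed.

For $a,b\in\Gamma$ with $\ell\le a\le b+\Delta$, and for $g\in\mathcal G_j$, define the candidate bound

$$F(x,\ell;a,b,g)=U(x,a)+\frac g2-\frac{g\,e^{-(\ell-b)_+}}{1+\hat z(x,a)}.\tag{2}$$

For $\ell\in\Gamma$, let $U_j(x,\ell)$ be the minimum of $U(x,\ell)$ and all these candidates. The estimate is $\hat V_{\rm opt}=U_T(x_0,\Lambda)$. It uses no knowledge of $C$.

## 6 Theory

All constants hidden by $O$ and $\Theta$ are absolute, and $\delta\in(0,1/2]$. The proofs are in Appendix A.

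**Theorem 1 (Horizon-free duration).** For all $H,T\ge1$ there is a batch size for which Algorithm 1 has size $(He^T\ln(2/\delta))^{O(T)}$ and the following holds. For every $P$, $B$ and $G$, with probability at least $1-\delta$,

$$|\hat V_{\rm opt}-V|\le \mathbb P_e(W>e^{cT})+3e^{-cT}.$$

The first term is the fraction of new-policy trajectories that the simulator covers poorly. The threshold for poor coverage grows exponentially with the duration. In particular, if $W\le C$, then duration

$$T_0=\lceil c^{-1}\ln(3C/\varepsilon)\rceil$$

gives error $\varepsilon$. The constant $c$ is small and has not been optimized. The next bound decays more slowly, but its constant is sharp.

**Theorem 2 (Tilted estimator).** Suppose $W\le C$, $T\ge0$ and $0<\eta\le 1/(4(T+1))$. There is a batch size for which Algorithm 1 has size $(HC\ln(2/\delta)/\eta)^{O(T)}$ and, with probability at least $1-\delta$,

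$$\mathrm{kl}(V\,\|\,\hat V_{\rm tilt})\le\frac{\mathrm{KL}}{T+1}+11\eta.$$

For example, suppose $\mathrm{KL}=0.2$. By Pinsker's inequality, nine rounds give an error bound arbitrarily close to $0.1$, at any horizon.

The lower bounds apply to all experiments, even when $B$ is known exactly. The hard instances have finitely many states.

**Theorem 3 (Lower bounds).** Let $C\ge2$, and consider any experiment of duration $T$ and size $n$.

**(a)** Suppose $T\le H-2$. On some instance with $W\le C$, the error is at least $\min\{\frac12,\,C2^{-T-3}\}$ with probability at least $0.49$. For each $\kappa>0$, on some instance with $\mathrm{KL}\le\kappa$, it is at least $\min\{\frac12,\frac{\kappa}{2(T+1)\ln2}\}$ with probability at least $0.49$.

**(b)** Suppose $T<H$ and $2^{T+1}\le C$. The experiment cannot distinguish $V=0$ from $V=1$ with probability above $0.51$ on all instances with $W\le C$. If the enrollment histories are fixed before the trial, this holds for every $T<H$ already at $C=4$.

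**(c)** Let $\varepsilon\le1/32$, $k=\lfloor\log_2(C/\varepsilon)\rfloor-5$, $H\ge8k$ and $T\ge1$. If the error is at most $\varepsilon$ with probability at least $2/3$ on every instance with $W\le C$, then
$$n\ge\frac13\Big(\frac{H}{2k^2T}\Big)^{k}.$$

Together these results settle the choice of duration in this model. In the corollaries, success means success with probability at least $2/3$.

**Corollary 1 (Shortest experiment).** Let $C\ge2$ and $\varepsilon\le1/32$.

1. Under $W\le C$, the shortest duration that gives error $\varepsilon$ is $\Theta(\min\{H,\log(C/\varepsilon)\})$.
2. Under $W\le C$, the shortest duration that distinguishes $V=0$ from $V=1$ is exactly $\min\{H,\lfloor\log_2C\rfloor\}$.
3. Under $\mathrm{KL}\le\kappa$, with $\kappa\ge1$ and $1\le T\le H-2$, the best achievable error is $\Theta(\min\{1,\kappa/T\})$.

**Corollary 2 (Time versus patients).** Let $C\ge2$, $\varepsilon\le1/32$ and $T_0\le T\le H(\varepsilon/C)^2$. The smallest size that gives error $\varepsilon$ in duration $T$ under $W\le C$ is

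$$(H/T)^{\Theta(\log(C/\varepsilon))}.$$

For fixed coverage and accuracy, a trial of constant duration therefore needs only polynomially many patients. The degree of that polynomial must grow with $\log(C/\varepsilon)$.

## 7 Discussion & Conclusion

Surrogacy is not necessary for a short trial. With a historical simulator and adaptive enrollment, the necessary duration is of the order of the logarithm of the trajectory coverage. The lower bounds also show the limit of this approach. If the policies differ visibly at every step, $\log C$ can be of order $H$, and no design is substantially faster without further structure.

These results concern what is possible in principle, and we have run no simulations. Enrollment at exact histories is an idealization, and the sizes are large. Our size bounds do not match when $H/T$ is small compared with $C/\varepsilon$. It remains open whether the optimal error is of the exact order $C2^{-T}$, and how much of the speed-up survives approximate matching of patients.

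## Appendix A: Theory

### A.1 Sampling error

Order the families of batches as $\mathcal D_b^0,\mathcal D_e^1,\mathcal D_b^1,\dots,\mathcal D_e^T,\mathcal D_b^T$. After rescaling, each estimator uses a batch only through the averages of at most $R$ functions with values in $[0,1]$. These functions are determined by earlier families.

Call a run of an estimator *$\xi$-accurate* if it is carried out at all histories and each batch satisfies one of two conditions: all its averages are within $\xi$ of their expectations, or it has been replaced by its true distribution.

**Lemma 1.** For some $m=O\big((T+1)\xi^{-2}\ln\frac{2(T+1)HR}{\xi\delta}\big)$, the estimate equals the output of a $\xi$-accurate run with probability at least $1-\delta$.

*Proof.* Draw all batches in advance, independently, at every history. Build a run family by family, replacing a batch by its true distribution whenever one of its averages is off by more than $\xi$. This run is $\xi$-accurate.

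The functions evaluated on a family depend only on earlier families. The histories at which Algorithm 1 draws that family depend only on later families. Condition on all other families and apply Hoeffding's inequality. A union bound shows that some batch drawn by Algorithm 1 is replaced with probability at most

$$(2T+1)\,\beta^T\cdot 2R\,e^{-2m\xi^2}\le\delta.$$

The output depends only on the batches drawn by Algorithm 1, so otherwise the two outputs agree. ∎

### A.2 Proof of Theorem 1

Apply Lemma 1 with $\xi=\zeta/2$ and $R=(2HT)^{O(1)}$. This gives the stated size. Fix an accurate run; the rest of the argument is deterministic.

At level $j$, let $z(x,a)\in[0,1]$ be the expected score of a scan under $B$. Accuracy gives

$$PU(\cdot,\ell)\le\hat U(\cdot,\ell)\le PU(\cdot,\ell)+\zeta,\qquad z\le\hat z\le z+\zeta.\tag{3}$$

At a halting pair, $z=1$. At any other pair $(x,a)$, put $y=Bz(\cdot,a^+)(x)$. The definitions and (3) give

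$$z(x,a)=(1-p)y,\qquad \big|U(x,a)-PU(\cdot,a^+)(x)-r\big|\le\zeta.\tag{4}$$

**The divergence budget.** Define

$$D(x)=-2\ln\sum_{x'}\sqrt{P(x'\mid x)B(x'\mid x)}\in[0,\infty].$$

Let $d(x)$ be the smallest multiple of $\mu$ that is at least $D(x)+\mu$, with $d=\infty$ if $D=\infty$. By Cauchy–Schwarz, $P(1/f)\cdot Bf\ge e^{-D}$ for every positive bounded $f$. Hence

$$P(1/f)(x)\ge\frac{(1+\mu)e^{-d(x)}}{Bf(x)}.\tag{5}$$

Let $A$ be the sum of $d$ over the remaining steps of a $\pi_e$-trajectory started at $x$. Define

$$V^-(x,\ell)=\mathbb E_x[G\,\mathbf 1\{A\le\ell\}],\qquad V^+(x,\ell)=V^-(x,\ell)+\mathbb P_x(A>\ell).$$

Both satisfy $V^\pm(x,\ell)=PV^\pm(\cdot,\ell-d(x))(x)$. For $\ell<0$ they equal $0$ and $1$ respectively. Below we write $d$ for $d(x)$ and omit the argument $x$ after $P$.

**Lemma 2 (Validity).** Each $U_j$ takes values in $[0,1]$, is nondecreasing in $\ell$, vanishes for $\ell<0$, and equals $G$ at complete histories for $\ell\ge0$. At incomplete histories,

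$$U_j(x,\ell)\ge PU_j(\cdot,\ell-d).\tag{6}$$

Consequently $U_j\ge V^-$.

*Proof.* The claims hold for $j=0$. Assume them for $U=U_{j-1}$. By (3) and (6), every non-halting step has $a^+\ge a-d$.

If the scan halts at $(x,a)$, then $\hat z\ge1$, so

$$F\ge U(x,a)\ge U(x,\ell).\tag{7}$$

If it does not halt, then

$$F\ge U(x,a)-g/2>\hat U(x,b)\ge PU(\cdot,b)\ge0.\tag{8}$$

These bounds give the range and the boundary values of $U_j$. As $\ell$ decreases, the set of candidates grows and no candidate increases. This gives monotonicity.

For (6), we show that every term in the minimum is at least $PU_j(\cdot,\ell-d)$. Since $U_j\le U$, this holds for $U(x,\ell)$. It holds for halting candidates by (7), and for non-halting candidates with $\ell-d\le b$ by (8).

In the remaining case, $u=\ell-b$ lies in $(d,\Delta]$. At each next history, $(a^+,b,g)$ is admissible for the budget $\ell-d$. By (2)–(5),

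$$PU_j(\cdot,\ell-d)\le U(x,a)-r+\zeta+\frac g2-\frac{g(1+\mu)e^{-u}}{1+y+\zeta}.$$

Also,

$$\frac1{1+\hat z(x,a)}\le\frac1{1+(1-p)y}\le\frac1{1+y}+p,\qquad gp\le r.$$

Therefore

$$F-PU_j(\cdot,\ell-d)\ \ge\ ge^{-\Delta}\Big(\frac{1+\mu}{1+y+\zeta}-\frac1{1+y}\Big)-\zeta\ \ge\ ge^{-\Delta}\,\frac{\mu-\zeta}{2+\zeta}-\zeta.$$

This is nonnegative because $\zeta\le\mu/4$ and $\zeta\le g\mu/4$. Finally, $U_j\ge V^-$ follows from (6) by backward induction on the history. ∎

**Lemma 3 (Contraction).** For all $j\le T$, all histories $x$ and all $\ell,\ell'\in\Gamma$,

$$U_j(x,\ell)\le V^+(x,\ell')+\gamma^je^{300(\ell+\ell')}.$$

*Proof.* If either budget is negative, then $U_j(x,\ell)\le V^+(x,\ell')$. The case $j=0$ is also immediate. Assume the claim for $U=U_{j-1}$. Fix a history $x^\circ$ and budgets $\ell,\ell'\ge0$, and use the scan with

$$b=\ell-\Delta,\qquad g=\gamma^{j-1}e^{300(\ell+\ell')}.$$

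We must show that $U_j(x^\circ,\ell)-V^+(x^\circ,\ell')\le0.99g$.

*Case 1: $z(x^\circ,\ell)\le15/16$.* Since $\zeta\le1/512$ and $e^{-\Delta}\ge127/128$, the candidate with $a=\ell$ is at most

$$U(x^\circ,\ell)+g\Big(\frac12-\frac{508}{993}\Big)\le U(x^\circ,\ell)-0.01g.$$

The induction hypothesis finishes this case.

*Case 2: $z(x^\circ,\ell)>15/16$.* We show that $U$ itself already satisfies the required bound. Let $a\in\Gamma$ with $a\le\ell$, and let $u\le\Delta$ be a multiple of $\mu$ or $-\infty$. Define

$$X(x,a,u)=U(x,a)-V^+(x,\ell'-\Delta+u).$$

The induction hypothesis and $e^{-300\Delta}\le1/8$ give

$$X\le g\ \text{ always},\qquad X\le g/8\ \text{ if } a\le b\text{ or }u\le0.\tag{9}$$

For $z\in[0,1]$ and $u\ge0$, let

$$\phi(z,u)=\frac{2e^{-u}}{2-z}-1.$$

This function is at most $1$, is increasing and convex in $z$, and has $\phi(0,u)\le0$. We claim that for $u\in[0,\Delta]$,

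$$X(x,a,u)\le2g-\tfrac54g\,\phi(z(x,a),u).\tag{10}$$

The right side is always at least $3g/4$. We prove (10) by backward induction on $x$.

Suppose the scan halts at $(x,a)$. If $x$ is complete, then $X\le0$. Otherwise the halting rule, (3) and (9) give

$$X\le PX(\cdot,b,u-d)+g/2+\zeta\le3g/4.$$

Now suppose it does not halt, and put $Y=\zeta+PX(\cdot,a^+,u-d)$. We first show that

$$Y\le2g-\tfrac54g\,\phi(y,u).\tag{11}$$

If $d>u$, then (9) gives $Y\le\zeta+g/8\le3g/4$. If $d\le u$, apply (10) at the next history and then (5) with $f=2-z(\cdot,a^+)$. This gives

$$Y\le\zeta+2g-\tfrac54g\Big(\frac{2(1+\mu)e^{-u}}{2-y}-1\Big)\le\zeta-g\mu+2g-\tfrac54g\,\phi(y,u),$$

which proves (11).

We have $X\le g$ by (9), and $X\le r+Y$ by (4). Average these bounds with weights $p$ and $1-p$, and use $(1-p)r\le pg$:

$$X\le2pg+(1-p)Y\le2g-\tfrac54g(1-p)\phi(y,u)\le2g-\tfrac54g\,\phi((1-p)y,u).$$

The last step uses convexity and $\phi(0,u)\le0$. By (4), this is (10).

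Finally, $\phi(15/16,\Delta)\ge59/68$. Hence $X(x^\circ,\ell,\Delta)\le0.92g$, and $U_j\le U$ finishes the case. ∎

**Conclusion.** Take $\ell=\ell'=\Lambda$ in the two lemmas. Then

$$|\hat V_{\rm opt}-V|\le\mathbb P_e(A>\Lambda)+\gamma^Te^{600\Lambda}.$$

The last term is at most $e^{-T/100+T/200}\le e^{-cT}$.

Let $\bar A=\sum_{t<H}D(x_t)$, so that $A\le\bar A+2\mu H=\bar A+1/64$. Whenever $D(x)<\infty$, the weights $e^{D(x)/2}\sqrt{P(\cdot\mid x)B(\cdot\mid x)}$ sum to one. Multiplying them along a path and summing over paths gives

$$\mathbb E_e\big[W^{-1/2}e^{\bar A/2}\,\mathbf 1\{W<\infty\}\big]\le1.$$

By Markov's inequality and $\Lambda\ge3cT-1/128$,

$$\mathbb P_e(A>\Lambda,\ W\le e^{cT})\le e^{cT/2-(\Lambda-1/64)/2}\le2e^{-cT}.$$

Adding $\mathbb P_e(W>e^{cT})$ proves the theorem. ∎

### A.3 Proof of Theorem 2

Apply Lemma 1 with $\xi=\eta^3/(4HM^2)$ and $R=|\mathcal L|+2$. This gives the stated size. Fix an accurate run. For the analysis only, define $\lambda_T$ and $w_{T+1}$ by (1), using exact $P$-expectations.

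**The total weight stays near one.** Let $Q_j$ be the law proportional to $w_j\mathbb P_b$, and let $v_j(x)=\mathbb E_{Q_j}[G\mid x]$. The averages of $w_jG/M$ and $w_j/M$ are accurate to $\xi$, and $w_j\ge1/M$. Therefore $|\hat v_j-v_j|\le2M^2\xi$.

The process $v_j(x_t)$ is a $Q_j$-martingale, and $e^{\psi_\lambda(v)}$ is affine in $v$. With $v_j$ in place of $\hat v_j$, every factor $e^{I}$ in (1) would thus have conditional mean one under $Q_j$. Each $\psi_\lambda$ is $\eta^{-2}$-Lipschitz, so the actual conditional mean is at most $e^{4M^2\xi/\eta^2}=e^{\eta/H}$. Hence

$$\mathbb E_b\tilde w_{j+1}\le e^\eta\,\mathbb E_bw_j.$$

Clipping adds at most $1/M\le\eta$. By induction,

$$\mathbb E_bw_j\le e^{2j\eta}\quad(j\le T+1),\qquad \mathbb E_b\tilde w_{j+1}\le2\quad(j\le T).\tag{12}$$

**A wrong prediction forces a gain in likelihood.** Fix $\lambda\in\mathcal L$. Each $I_\lambda(x,\cdot)$ has a range of length at most $\eta^{-2}$. At every history, the true mean gain of $\lambda_j(x)$ is therefore at least that of $\lambda$, minus $2\xi/\eta^2\le\eta/H$.

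For the fixed $\lambda$, the gains telescope along the path, and $\hat v_j=G$ at complete histories. Concavity gives $\psi_\lambda(G)\ge\lambda G$. Thus

$$\mathbb E_e\ln\frac{\tilde w_{j+1}}{w_j}\ge\mathbb E_e\psi_\lambda(G)-\psi_\lambda(\hat v_j(x_0))-\eta\ge\lambda V-\psi_\lambda(\hat v_j(x_0))-\eta.$$

Clipping lowers the left side by at most $\mathbb E_e\tilde w_{j+1}/M\le2C/M=\eta$.

**The total gain is bounded.** By Jensen's inequality and (12),

$$\mathbb E_e\ln w_{T+1}\le\mathrm{KL}+\ln\mathbb E_bw_{T+1}\le\mathrm{KL}+2(T+1)\eta.$$

Sum the gains over $j=0,\dots,T$ and use the concavity of $\psi_\lambda$. We obtain

$$\lambda V-\psi_\lambda(\bar v)\le\frac{\mathrm{KL}}{T+1}+4\eta.$$

The left side is $1$-Lipschitz in $\lambda$. So the inequality holds for every $|\lambda|\le2\ln(1/\eta)$, with $5\eta$ in place of $4\eta$.

Let $V'=\eta+(1-2\eta)V$, and take $\lambda=\operatorname{logit}V'-\operatorname{logit}\hat V_{\rm tilt}$, which lies in this range. Then

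$$\lambda V-\psi_\lambda(\hat V_{\rm tilt})=\mathrm{kl}(V\|\hat V_{\rm tilt})-\mathrm{kl}(V\|V').$$

We have $V'\ge(1-2\eta)V$ and $1-V'\ge(1-2\eta)(1-V)$, and the same relations hold between $\hat V_{\rm tilt}$ and $\bar v$. So both $\mathrm{kl}(V\|V')$ and $\psi_\lambda(\bar v)-\psi_\lambda(\hat V_{\rm tilt})$ are at most $-\ln(1-2\eta)\le3\eta$. The total error term is $11\eta$. ∎

### A.4 Proof of Theorem 3

**Construction.** Fix a bit $\theta$, integers $k\ge0$ and $L\ge1$, a rational $q\in(0,1]$, and a large even $N$ such that $qN/2$ is an integer. The process has $k$ layers followed by a final step. Each layer has $L$ *ordinary* steps and one *closing* step. Under $B$, each layer step appends a uniform symbol from $\{1,\dots,N\}$.

The $N$ children of a history carry hidden marks *none*, *keep* or *flip*. The proportions are $(1-q,\,q/2,\,q/2)$ at ordinary steps and $(0,\,1/2,\,1/2)$ at closing steps. The arrangement of the marks is uniformly random and independent across histories. A keep or a flip is an *event*, and a path's first event in a layer is *decisive*.

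At an ordinary step with no earlier event in the layer, $P$ gives probability $1/N$ to each none child, $2/N$ to each keep child, and $0$ to each flip child. At all other layer steps, $P=B$.

The final step appends the bit $G$. It is fair under $B$. Under $P$ it equals $\theta$ plus the number of decisive flips, modulo $2$. Deterministic padding steps bring the horizon to $H$.

For every arrangement, $W\le2^{k+1}$. Under $P$, we have $G=\theta$ if all decisive events occur at ordinary steps, and otherwise $G$ is fair. So the two possible values do not depend on the arrangement, and they differ by $(1-(1-q)^L)^k$. When $q=L=1$ we omit the closing steps. In that case $V=\theta$ and $W=2^{k+1}$.

We may also prepend a *gate*. The patient enters the construction with probability $\alpha$ under $P$ and $\alpha_b$ under $B$, and otherwise receives return $0$.

**An ideal experiment.** In each round, first expose all prefixes of the enrollment histories, and then draw the patients' next histories. Call a history *chosen* if it is first exposed in the former way, and *grown* if in the latter. At most $J=n(H+1)$ histories are exposed.

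The probabilities of all earlier observations depend only on exposed marks. Given those marks and observations, the other marks are therefore still uniformly arranged. This has three consequences.

- The mark of a newly chosen history has the stated proportions, up to $O(J/N)$ in total variation.
- A patient's layer step reaches an already exposed child with probability at most $2J/N$.
- Otherwise the new symbol is uniform among unexposed children and independent of its mark. The mark has its $P$-law, up to $O(J/N)$.

Up to total variation $O(J^2/N)$, which vanishes as $N\to\infty$, we may thus use an ideal experiment in which these laws are exact and grown children are always new.

In the ideal experiment, each history reached by an ordinary step has an independent Bernoulli$(q)$ coin that says whether it is an event. Consider the running bit, which is $\theta$ plus the decisive flips so far. A decisive event at a grown history in an ordinary step preserves this bit. Every other decisive event replaces it with a fresh fair bit.

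We look at the coins only when a patient takes the final step. We then inspect that patient's path one layer at a time, starting from layer $k$, and reveal all its coins in that layer. If the decisive event supplies a fresh bit, we return that bit and stop. Otherwise we pass to the previous layer. We consult $\theta$ only after passing all $k$ layers.

The ancestors of a grown history were exposed before it. So the grown histories on one path come from distinct rounds. **A patient taking the final step therefore has at most $T-1$ grown histories on their path.** If $T\le k$, then $\theta$ is never consulted.

**Part (a).** Take $q=L=1$ and $k=T$, with a gate. Then $V=\alpha\theta$, and the ideal observations are independent of $\theta$. For large $N$, some $\theta$ and some arrangement give error at least $\alpha/2$ with probability at least $0.49$.

For the first bound, take $\alpha_b=1/2$ and $\alpha=\min\{1,C2^{-T-2}\}$, so that $W\le C$. For the second, take $\alpha=\alpha_b=\min\{1,\kappa/((T+1)\ln2)\}$, so that $\mathrm{KL}\le\kappa$.

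**Part (b).** For the first statement, use the same construction without a gate.

For the second, we may assume $H\ge2$. Take $k=q=L=1$. Put the layer at the first step and the final step at time $H$. Expose all prefixes of the planned enrollment histories at the outset. A patient who takes the final step within $T<H$ rounds was enrolled after the first step. That patient's decisive event is at a chosen history, so $\theta$ is never consulted.

**Part (c).** Take

$$L=\lceil H/(2k)\rceil,\quad q=\min\{1,k/L\},\quad \alpha=8\varepsilon,\quad\alpha_b=\tfrac12.$$

The construction uses $k(L+1)+2\le H$ steps. We have $W\le\max\{2,\,32\varepsilon2^k\}\le C$. The two values differ by at least $8\varepsilon(1-ke^{-k})\ge4\varepsilon$.

Let $N_i$ be the number of distinct histories at the end of layer $i$ that are inspected. Let $N_0$ indicate that $\theta$ is consulted. Each patient takes the final step at most once, so $N_k\le n$.

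At most $TN_i$ coins of grown histories are revealed in layer $i$. Given the past, each newly revealed coin shows an event with probability $q$. Every history counted by $N_{i-1}$ has such an event below it in layer $i$, and distinct histories need distinct events. Hence

$$\mathbb E N_{i-1}\le qT\,\mathbb EN_i,\qquad\text{and so}\qquad \mathbb EN_0\le n(qT)^k.$$

An estimate within $\varepsilon$ identifies $\theta$. For uniform $\theta$, the probability of identifying it is at most $\frac12+\frac12\mathbb EN_0+O(J^2/N)$. Letting $N\to\infty$ gives $n(qT)^k\ge1/3$. Since $q\le2k^2/H$, the claim follows. ∎

### A.5 Proofs of the corollaries

*Corollary 1.* Monte Carlo estimation has duration $H$. Item 1 then follows from Theorem 1 and Theorem 3(a,b).

For item 2, take $T=\lfloor\log_2C\rfloor$. Then $\mathrm{KL}/(T+1)\le\ln C/(T+1)<\ln2$. For small $\eta$, Theorem 2 gives $\mathrm{kl}(V\|\hat V_{\rm tilt})<\ln2$. When $V\in\{0,1\}$, this puts the estimate on the correct side of $1/2$. Theorem 3(b) excludes every duration below $\min\{H,\lfloor\log_2C\rfloor\}$.

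For item 3, note that $\mathbb E_e(\ln W)_+\le\kappa+\mathbb E_e[1/W]\le\kappa+1$. Hence $\mathbb P_e(W>e^{cT})\le(\kappa+1)/(cT)$. Apply Theorem 1 and Theorem 3(a). ∎

*Corollary 2.* Group the steps into blocks of length $h=\lfloor T/T_0\rfloor$. This leaves $W$ unchanged, and one step of the blocked process takes at most $h$ rounds. Apply Theorem 1 with duration $T_0$ and horizon $\lceil H/h\rceil=O(T_0H/T)$. Since $e^{T_0}=(C/\varepsilon)^{O(1)}\le(H/T)^{O(1)}$, the size is $(H/T)^{O(T_0)}$.

For the lower bound, $2k^2\le C/\varepsilon\le\sqrt{H/T}$. Theorem 3(c) then gives $n\ge\frac13(H/T)^{k/2}$. ∎
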